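# How Many Tasks Does a Central Policy Need? The Task Complexity of Cross-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-learning trains one policy per task and keeps all of them within distance $\epsilon$ of a central policy in a reproducing kernel Hilbert space. The central policy is meant to be a starting point for tasks not seen in training. In this paper we determine how many training tasks this requires, for Gaussian policies and arbitrary dynamics. Let $T$ be the effective horizon, $\sigma$ the exploration noise, and $B$ a bound on the norm of the central policy. The minimax number of tasks for accuracy $\alpha$ is
$$\frac{B^2T}{\sigma^2\alpha^2}\Big(1+T\log\Big(1+\frac{\epsilon}{\sigma\sqrt T}\Big)\Big),$$
up to constants and a factor $\log^2(1/\alpha)$, and cross-learning attains it. Thus consensus ($\epsilon=0$) needs order $T$ tasks, whereas every fixed $\epsilon>0$ needs order $T^{3/2}$. We then show that the extra cost disappears if the central policy is perturbed by a Gaussian process whose variance is fitted to the training tasks. This rule needs order $T$ tasks for every $\epsilon$, which is optimal. Any rule that does as well must, in the worst case, return policies of norm exponential in $\sqrt T$.

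## I. Introduction

A reinforcement learning (RL) agent is often trained on a few tasks and deployed on others. Building a training task may require a new simulator or a new physical setup, so the number of tasks is a resource distinct from the number of trajectories. Even with unlimited experience on each training task, an agent can overfit to the tasks it was given.

Cerviño, Bazerque, Calvo-Fullana and Ribeiro [1] proposed *cross-learning*, which confines the task policies to a ball around a central policy in a reproducing kernel Hilbert space (RKHS). They analyzed a projected policy gradient method and observed experimentally that the central policy transfers to new environments. Later statistical analyses of cross-learning concern estimation error on the training tasks themselves [2], [3].

Generalization to new tasks has been studied in neighboring models. For convex losses, a good initialization can be learned with dimension-free guarantees [4], [5], but returns in RL are not concave. The bounds of [6] assume Lipschitz dynamics, and they grow with the number of parameters and possibly exponentially with the horizon. For the different benchmark of Bayes-optimal meta-RL, the general bounds of [7] and [8] are exponential in the horizon and in the dimension of the task family, respectively. Closest to our approach are the PAC-Bayes certificates for random policies [9] and random initializations [10]. These control the generalization gap of a randomized output. They do not give the minimax cost of competing with the best central policy.

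In this work, we ask how many tasks are needed to place the cross-learning ball almost as well as one could with knowledge of the task distribution. One might expect a larger ball to make this easier, since each task can correct more of the error in the center. In the worst case the opposite holds. A task's own correction can steer the agent to any of exponentially many regions, and the value of the center then depends on its behavior in all of them.

We quantify this effect with upper and lower bounds that match up to constants at fixed accuracy. The upper bounds require no concavity, no regularity of the dynamics, and no bound on any dimension. We also show that the effect is confined to rules whose output has controlled norm. A qualitatively similar separation between proper and improper learning is known in adversarially robust classification [11].

Section II defines the problem. Section III studies Gaussian perturbations of the central policy. Section IV gives the upper bound for cross-learning and the lower bounds, and Section V presents the perturbed algorithm. Section VI concludes. The longer proofs are in the appendices.

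## II. Problem Formulation

Let the state space $\mathcal S$ be a compact subset of a Euclidean space. We take actions to be scalar and discuss vector actions in Remark 2. A task $\omega$ consists of an initial distribution, a transition kernel, and a reward $r(s,a)\in[0,1]$, which need only be measurable. A policy $h:\mathcal S\to\mathbb R$ plays $a_t\sim\mathcal N(h(s_t),\sigma^2)$. For a discount factor $\gamma\in(0,1)$, its normalized return and the effective horizon are
$$U_\omega(h)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big],\qquad T=\frac1{1-\gamma}.$$
Let $\mathcal H$ be the RKHS of a kernel $\kappa$, with norm $\|\cdot\|$.

**Assumption 1.** The kernel is continuous, $\kappa(s,s)\le1$, and the centered Gaussian process $Z$ with covariance $\kappa$ has continuous paths.

This covers linear kernels and the Gaussian kernels used in [1]. We write $\mathcal X$ for the closure of $\mathcal H$ in the uniform norm. It is standard [12] that $Z\in\mathcal X$ almost surely and that, for $g\in\mathcal H$ and $w>0$,
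$$\mathrm{KL}\big(\mathrm{law}(g+\sqrt wZ)\,\big\|\,\mathrm{law}(\sqrt wZ)\big)=\frac{\|g\|^2}{2w}.\tag{1}$$

### A. Cross-learning

Given tasks $\omega_1,\dots,\omega_N$, we consider the program of [1] with a bound on the norm of the center:
$$\max_{g,\,h_1,\dots,h_N}\ \frac1N\sum_{i=1}^NU_{\omega_i}(h_i)\quad\text{subject to}\quad\|h_i-g\|\le\epsilon,\quad\|g\|\le B.\tag{PCL}$$
Define the *adapted return* of a center $g\in\mathcal X$ by
$$M_\omega(g)=\sup_{\|\delta\|\le\epsilon}U_\omega(g+\delta).$$
Then (PCL) maximizes $\hat V(g)=\frac1N\sum_iM_{\omega_i}(g)$ over $\mathcal B=\{g\in\mathcal H:\|g\|\le B\}$. By Pinsker's inequality, $U_\omega$ and $M_\omega$ are Lipschitz in the uniform norm. Balls of $\mathcal H$ are compact in that norm, so all maxima below are attained.

### B. Regret on New Tasks

**Assumption 2.** The training tasks are drawn independently from a distribution $\mathcal D$, and $\omega\mapsto U_\omega(h)$ is measurable for every $h$.

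The value of a center on a new task is $V(g)=\mathbb E_{\omega\sim\mathcal D}M_\omega(g)$. A *rule* receives complete descriptions of the $N$ training tasks and returns a possibly random $\tilde g\in\mathcal X$. Its regret is
$$\mathrm{Reg}=\max_{g\in\mathcal B}V(g)-\mathbb E\,V(\tilde g).$$
The rule is *proper* if it always returns an element of $\mathcal B$. Our results are expressed through
$$b=\frac{B\sqrt T}{\sigma},\qquad C_\epsilon=T\log\Big(1+\frac{\epsilon}{\sigma\sqrt T}\Big),\qquad\rho=\frac b{\sqrt N},\qquad\rho_\epsilon=\rho\sqrt{1+C_\epsilon}.$$
We assume $b\ge1$. When $\epsilon\le\sigma\sqrt T$, the quantity $C_\epsilon$ is of order $\epsilon\sqrt T/\sigma$. All four quantities are invariant under rescaling of the actions, so we set $\sigma=1$ in the proofs.

## III. Gaussian Perturbations of the Central Policy

The analysis rests on how the adapted return responds to noise in the center. For $v>0$ and bounded measurable $f:\mathcal X\to\mathbb R$, define
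$$S_vf(g)=\mathbb E_Z\,f\big(g+\sigma\sqrt{v/T}\,Z\big).$$
These operators satisfy $S_vS_{v'}=S_{v+v'}$.

Fix a task, and let $P^n_h$ be the law of its first $n$ state-action pairs under $h$. Let $\tau$ be geometric with $\Pr(\tau=n)=(1-\gamma)\gamma^{n-1}$ for $n\ge1$. Then $\mathbb E\tau=T$, $\mathbb E\tau^2\le2T^2$, and
$$U_\omega(h)=\mathbb E_\tau\int r(s_{\tau-1},a_{\tau-1})\,dP_h^\tau.\tag{2}$$

We first show that one randomized policy dominates the trajectory laws of a whole ball. This is the worst-case log-loss bound for Gaussian process prediction [13], read as a statement about trajectories. We include its short proof.

**Lemma 1.** *For $h\in\mathcal X$, $\delta\in\mathcal H$ and $w>0$, the following inequality of measures holds:*
$$P^n_{h+\delta}\le\exp\Big(\frac{\|\delta\|^2}{2\sigma^2w}\Big)(1+w)^{n/2}\ \mathbb E_ZP^n_{h+\sigma\sqrt wZ}.$$

*Proof.* Consider the measure on trajectories formed from the initial distribution, the transitions, and Lebesgue measure on each action. The density of $P_h^n$ with respect to it is the product of the Gaussian action densities.

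Fix a trajectory. Put $y_t=a_t-h(s_t)$ and $d_t=\delta(s_t)$, and let $G$ be the Gram matrix of the visited states. The density of $P_{h+\delta}^n$ is that of $\mathcal N(d,I)$ at $y$, and the density of the mixture is that of $\mathcal N(0,I+wG)$ at $y$. For $u\in\mathbb R^n$ and $\phi=\sum_tu_t\kappa(s_t,\cdot)$,
$$2u^\top y-u^\top(I+wG)u=\big[2u^\top(y-d)-|u|^2\big]+\big[2\langle\delta,\phi\rangle-w\|\phi\|^2\big]\le|y-d|^2+\frac{\|\delta\|^2}w.$$
The maximum of the left side over $u$ is $y^\top(I+wG)^{-1}y$, which compares the exponents of the two densities. Hadamard's inequality gives $\det(I+wG)\le(1+w)^n$, which compares their normalizations. ∎

The next lemma shows that noise acts asymmetrically on the adapted return.

**Lemma 2.** *For every task $\omega$, every $g\in\mathcal X$ and every $v>0$,*
$$S_vM_\omega(g)\ge M_\omega(g)-v/2,\tag{3}$$
$$|S_vM_\omega(g)-M_\omega(g)|\le2\sqrt{v(1+C_\epsilon)}.\tag{4}$$

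*Proof.* See Appendix A. ∎

The loss caused by noise is at most linear in its variance, whatever the radius. The gain can be much larger, because the correction $\delta$ is chosen after the noise is drawn and can exploit it.

Smoothed functions generalize across tasks by a PAC-Bayes argument. We use the following form of Catoni's inequality [14].

**Lemma 3.** *Let $f_\omega:\mathcal X\to\mathbb R$ be bounded and jointly measurable, and let $0<v\le1$. Put $F=\mathbb E_\omega S_vf_\omega$ and $\hat F=\frac1N\sum_iS_vf_{\omega_i}$. If $f$ takes values in $[0,R]$, then for $0<\lambda\le1$,*
$$\mathbb E\sup_{g\in\mathcal B}\big(F(g)-(1+\lambda)\hat F(g)\big)_+\le\frac{2R\rho^2}{\lambda v}.\tag{5}$$
*If $f$ takes values in any fixed interval of length $R$, then*
$$\mathbb E\sup_{g\in\mathcal B}\big(\hat F(g)-F(g)\big)\le\frac{3R\rho}{\sqrt v}.\tag{6}$$

*Proof.* For (5), rescale so that $R=1$. Let $\bar f(h)$ and $\hat f(h)$ be the population and sample means of $f_\omega(h)$. By convexity,
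$$\mathbb E_\omega e^{-\lambda f_\omega(h)}\le1-(1-e^{-\lambda})\bar f(h)\le e^{-\lambda\bar f(h)/(1+\lambda)}.$$
Hence $\Psi=\frac{N\lambda}{1+\lambda}(\bar f-(1+\lambda)\hat f)$ satisfies $\mathbb Ee^{\Psi(h)}\le1$ for each $h$. The random variable $W=\log S_v(e^\Psi)(0)$ therefore has $\mathbb Ee^W\le1$, and
$$\mathbb EW_+\le\mathbb Ee^{W-1}\le 1/e\le b^2/(2v).$$
The Donsker–Varadhan inequality and (1) give $S_v\Psi(g)\le b^2/(2v)+W$ for all $g\in\mathcal B$. This proves (5).

The bound (6) is trivial if $\rho>\sqrt v$. Otherwise, subtract $f$ from the upper endpoint of its interval and apply (5) with $\lambda=\rho/\sqrt v$. The additional term containing $\lambda$ is at most $\lambda R$. ∎

## IV. Generalization of the Cross-learned Policy

### A. Upper Bound

The adapted return is not itself a smoothed function, so we decompose it into smoothed increments at dyadic scales. Combining PAC-Bayes bounds with chaining goes back to [15]. Here the size of the increments is controlled by (4).

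**Theorem 1.** *Under Assumptions 1 and 2, if $\rho_\epsilon\le1$, then*
$$\mathbb E\sup_{g\in\mathcal B}\big(\hat V(g)-V(g)\big)\le24\,\rho_\epsilon\log_2(2/\rho_\epsilon).$$
*The regret of the central policy of* (PCL) *obeys the same bound.*

*Proof.* Put $v_k=2^{-k}/(1+C_\epsilon)$ and $K=\lceil2\log_2(1/\rho_\epsilon)\rceil$. Since $S_{v_k}S_{v_k}=S_{v_{k-1}}$,
$$M_\omega=S_{v_0}M_\omega+\sum_{k=1}^KS_{v_k}\big(M_\omega-S_{v_k}M_\omega\big)+\big(M_\omega-S_{v_K}M_\omega\big).$$
We bound the expected supremum of the deviation of each term. By (6), the first term contributes at most $3\rho_\epsilon$. By (4), the function $M_\omega-S_{v_k}M_\omega$ takes values in a fixed interval of length $4\cdot2^{-k/2}$. Since $\rho/\sqrt{v_k}=2^{k/2}\rho_\epsilon$, each summand contributes at most $12\rho_\epsilon$ by (6). The last term contributes at most $4\cdot2^{-K/2}\le4\rho_\epsilon$. The total is $(7+12K)\rho_\epsilon$, which proves the first claim.

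If $\hat g$ solves (PCL), then $\mathbb E\hat V(\hat g)\ge\mathbb E\hat V(g)=V(g)$ for every fixed $g\in\mathcal B$. This proves the second claim. ∎

*Remark 1.* The first claim does not require global optimization. Every feasible point of (PCL) has objective at most $\hat V(g)$. The training objective reached by a local method therefore certifies the value of its center on new tasks, in expectation and up to the stated error.

### B. Lower Bounds

We now show that no proper rule avoids the factor $1+C_\epsilon$, and that allowing a larger norm helps only logarithmically.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $T\ge4$, $b\ge800$, $\epsilon\ge0$ and $\Gamma\ge1$. There are a state space and a kernel satisfying Assumption 1 such that, for every $N$:*

*(i) every rule has $\sup_{\mathcal D}\mathrm{Reg}\ge c\min\{1,\rho\}$;*

*(ii) every proper rule has $\sup_{\mathcal D}\mathrm{Reg}\ge c\min\{1,\rho_\epsilon\}$;*

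*(iii) every rule whose output satisfies $\|\tilde g\|\le\Gamma B$ has $\sup_{\mathcal D}\mathrm{Reg}\ge c$ whenever*
$$N\le c\,b^2\Big(1+\frac{C_\epsilon}{\log(2\Gamma)}\Big).$$

*Proof.* See Appendix B. ∎

The hard tasks for (ii) and (iii) have two phases. In the first, the environment decodes an address from the agent's actions. A correction of norm $\epsilon$ can reliably transmit any one of $e^{\Omega(C_\epsilon)}$ addresses. In the second phase, the environment tests the policy at that address. A center of norm $B$ can prepare only order $b^2$ addresses for the test, and finding each good address takes order $C_\epsilon$ tasks.

## V. Dithered Cross-learning Algorithm

The construction above suggests a remedy. Gaussian noise prepares many addresses at once, and by (3) it does little harm to any task. The difficulty is to choose its variance. With a fixed $v$, inequalities (3) and (6) bound the regret by $v/2+3\rho/\sqrt v$, which is at best of order $N^{-1/3}$. Algorithm 1 instead selects the variance with the best training value, without a penalty.

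> **Algorithm 1: Dithered cross-learning**
>
> 1. Set $K=\lfloor\log_2(1/\rho)\rfloor$ and $v_k=2^{-k}$ for $k=0,\dots,K$.
> 2. Find $(\hat g,\hat k)$ maximizing $S_{v_k}\hat V(g)$ over $g\in\mathcal B$ and $0\le k\le K$.
> 3. Draw $Z$ independently and return $\tilde g=\hat g+\sigma\sqrt{v_{\hat k}/T}\,Z$.

The perturbation is drawn once, and the same center $\tilde g$ serves all future tasks. Optimality of $\hat k$ forces the empirical increments at all larger variances to be small. These increments can then be estimated with the relative bound (5), which replaces the use of (4).

**Theorem 3.** *Under Assumptions 1 and 2, if $\rho\le1$, then for every $\epsilon\ge0$ Algorithm 1 satisfies*
$$\mathrm{Reg}\le5\rho\log_2(2/\rho).$$

*Proof.* See Appendix C. ∎

We can now answer the question in the title. Let $N_{\rm proper}(\alpha)$ be the smallest $N$ such that, for every state space and kernel satisfying Assumption 1, some proper rule has regret at most $\alpha$ for all $\mathcal D$. Define $N_{\rm any}(\alpha)$ in the same way with unrestricted rules. Theorems 1–3 give the following.

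**Corollary 1.** *There is an absolute constant $\alpha_0>0$ such that, for $T\ge4$, $b\ge800$, $\epsilon\ge0$ and $0<\alpha\le\alpha_0$,*
$$\frac{b^2(1+C_\epsilon)}{\alpha^2}\lesssim N_{\rm proper}(\alpha)\lesssim\frac{b^2(1+C_\epsilon)}{\alpha^2}\log^2\frac1\alpha,$$
$$\frac{b^2}{\alpha^2}\lesssim N_{\rm any}(\alpha)\lesssim\frac{b^2}{\alpha^2}\log^2\frac1\alpha,$$
*where $\lesssim$ hides absolute constants.*

For fixed $B$, $\sigma$, $\epsilon$ and $\alpha$, the dependence on the horizon is therefore as follows.

| | Consensus, $\epsilon=0$ | Cross-learning, $\epsilon>0$ |
|---|---|---|
| Proper rules | $\Theta(T)$ | $\Theta(T^{3/2})$ |
| All rules | $\Theta(T)$ | $\Theta(T)$ |

By Theorem 2(iii), a rule that succeeds with $O(T)$ tasks for $\epsilon>0$ must be allowed outputs of norm $Be^{\Omega(\sqrt T)}$.

*Remark 2.* For actions in $\mathbb R^p$ with the diagonal kernel of [1] and noise covariance $\sigma^2I$, take $p$ independent copies of $Z$. The exponent $n/2$ in Lemma 1 becomes $pn/2$, and the constant $\sqrt2$ in Appendix A becomes $2^{p/2}$. If $S_v$ uses variance $\sigma^2v/(pT)$, Lemma 2 is unchanged. Theorems 1 and 3 then hold with $pb^2$ in place of $b^2$.

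## VI. Conclusions

We have determined the number of training tasks needed to learn the central policy of cross-learning, up to logarithms of the accuracy. Cross-learning is optimal among proper rules, but its adaptation radius raises the horizon dependence from $T$ to $T^{3/2}$. A Gaussian process perturbation with fitted variance restores the linear dependence for every radius.

These results count tasks. They do not bound the trajectories or computation needed to solve the training problems or to adapt to a new task. The lower bounds use a linear kernel on a high-dimensional state space and the same radius at training and test time. A particular low-dimensional kernel, or a larger radius at test time, may allow fewer tasks.

## Appendix A: Proof of Lemma 2

Put $w=v/T$ and omit $\omega$. Lemma 1 with $\delta=0$ gives $\mathbb E_ZP^n_{h+\sqrt wZ}\ge e^{-nw/2}P_h^n$. Since $0\le r\le1$, equation (2) yields
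$$\mathbb E_ZU(h+\sqrt wZ)\ge U(h)-w\,\mathbb E\tau/2=U(h)-v/2.$$
Taking $h=g+\delta$ with $\|\delta\|\le\epsilon$ gives $S_vM(g)\ge U(g+\delta)-v/2$. Maximizing over $\delta$ proves (3).

For (4), fix $n$. Put $x=\epsilon/\sqrt n$ and $Q^n=\mathbb E_ZP^n_{g+\sqrt{2x+x^2}\,Z}$. Lemma 1 and the inequality $\log(1+x)\ge2x/(2+x)$ show that, for all $\|\delta\|\le\epsilon$,
$$P^n_{g+\delta}\le e^{\ell_n}Q^n,\qquad\ell_n=\tfrac54\,n\log(1+\epsilon/\sqrt n).$$
This is trivially true when $\epsilon=0$. As functions of real $n>0$, $\ell_n$ is nondecreasing and $\ell_n/n$ is nonincreasing. Hence $\ell_n\le\frac54(1+n/T)C_\epsilon$.

For $z\in\mathcal X$, define the function of the trajectory $Y_z=\frac1n\sum_{t<n}z(s_t)^2$. Jensen's inequality and the domination above give
$$\sup_{\|\delta\|\le\epsilon}\int Y_z\,dP^n_{g+\delta}\le4\ell_n+4\log\int e^{Y_z/4}\,dQ^n.$$
On each fixed trajectory, convexity and $\kappa(s,s)\le1$ give
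$$\mathbb E_Ze^{Y_Z/4}\le\frac1n\sum_{t<n}\mathbb E_Ze^{Z(s_t)^2/4}\le\sqrt2.$$
The measure $Q^n$ does not depend on $z$. Jensen's inequality and Fubini's theorem therefore imply
$$\mathbb E_Z\sup_{\|\delta\|\le\epsilon}\int Y_Z\,dP^n_{g+\delta}\le4\ell_n+2.\tag{7}$$

By the chain rule for relative entropy,
$$\mathrm{KL}\big(P^n_{g+\delta}\,\big\|\,P^n_{g+\delta+\sqrt wz}\big)=\frac{nw}2\int Y_z\,dP^n_{g+\delta}.$$
Combining this with (2), (7), Pinsker's inequality and Jensen's inequality, we obtain
$$\mathbb E_Z\sup_{\|\delta\|\le\epsilon}\big|U(g+\delta+\sqrt wZ)-U(g+\delta)\big|\le\sqrt{\frac w4\,\mathbb E\big[\tau(4\ell_\tau+2)\big]}\le\sqrt{\frac v4(15C_\epsilon+2)}.$$
The left side bounds $|S_vM(g)-M(g)|$, which proves (4). ∎

## Appendix B: Proof of Theorem 2

Put $L=\lfloor T/4\rfloor\ge T/8$. A state is a pair $(x,y)$, where $x$ lies in the unit ball of a Euclidean space $E$ and $y$ lies in a cube. We take $E$ to be the orthogonal sum of the spaces introduced below. The kernel is $\langle x,x'\rangle$, so $\mathcal X=\mathcal H=E$ and $h(x,y)=\langle h,x\rangle$. The coordinate $y$ stores a clock and the arctangents of the first $2L$ actions.

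To *measure* $x$ means to visit a state with first component $x$ and record the action, which is $\langle h,x\rangle$ plus standard Gaussian noise. Any procedure that makes at most $2L$ adaptive measurements and then declares success or failure defines a task. On success, the task enters at time $2L$ an absorbing state of reward one. All other rewards are zero.

The return is $\gamma^{2L}$ times the success probability, and $\gamma^{2L}\ge1-2L/T\ge1/2$. We work with success probabilities, which changes the regret by a factor of at most two. In each part we draw $\mathcal D$ at random and bound the average regret from below.

### A. Proof of (i)

Take $k_0=\lfloor B^2L\rfloor\ge b^2/16$ orthonormal vectors $e_l$, and write $g_l=\langle g,e_l\rangle$. For $\zeta\in\{\pm1\}$, task $(l,\zeta)$ measures $\zeta e_l$ a total of $L$ times and succeeds if the mean action is at least $\epsilon$. Its adapted return is $\Phi(\zeta\sqrt Lg_l)$, where $\Phi$ is the standard normal distribution function.

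Draw $\eta$ uniformly from $\{\pm1\}^{k_0}$ and put $\beta=\frac14\min\{1,\sqrt{k_0/N}\}$. Under $\mathcal D_\eta$, the index $l$ is uniform and $\zeta=\eta_l$ with probability $(1+\beta)/2$. Then
$$V(g)=\frac12+\frac\beta{k_0}\sum_l\eta_l\Big(\Phi(\sqrt Lg_l)-\frac12\Big).$$
The center with $g_l=\eta_l/\sqrt L$ belongs to $\mathcal B$ and has value at least $1/2+0.34\beta$.

The laws of the sample before and after flipping $\eta_l$ have relative entropy $\frac N{k_0}\beta\log\frac{1+\beta}{1-\beta}\le3/16$. Their total variation distance is thus at most $0.32$. It follows that $\mathbb E[\eta_l(\Phi(\sqrt L\tilde g_l)-1/2)]\le0.16$ for every rule. The average regret is at least $0.18\beta$, which proves (i).

### B. Transmitting an Address

Set $\theta=10^{-3}$ and $c_1=\sqrt\theta/192$. If $c_1C_\epsilon<200$, parts (ii) and (iii) follow from (i) after decreasing $c$. Assume from now on that $c_1C_\epsilon\ge200$.

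Put $\nu=\epsilon\sqrt{\theta L}/4$. By concavity of the logarithm,
$$\nu/6\ge(L/6)\log(1+\nu/L)\ge c_1C_\epsilon.$$
In particular, $d=\min\{L,\lfloor\nu/3\rfloor\}$ is at least one. Take a maximal $(d/\nu)$-separated subset of the unit ball of $\mathbb R^d$, and let $m$ be its size. Comparing volumes gives $\log m\ge d\log(\nu/d)$. This is at least $\nu/6$ if $d=\lfloor\nu/3\rfloor$, and at least $(L/2)\log(1+\nu/L)$ if $d=L$. In both cases,
$$\log m\ge c_1C_\epsilon\ge200.\tag{8}$$
Append one coordinate to each point to obtain unit codewords $z_1,\dots,z_m\in\mathbb R^{d+1}$.

Suppose that the component of the policy in $\mathbb R^{d+1}$ is $\epsilon z_j/\sqrt2$. Measure each of the first $d$ coordinate vectors $\lfloor L/d\rfloor$ times, and average the actions for each. The resulting noise vector has mean squared norm at most $2d^2/L$. Nearest-neighbor decoding recovers $j$ unless that norm is at least $\epsilon d/(2\sqrt2\,\nu)$. By Markov's inequality, the error probability is at most $16\nu^2/(L\epsilon^2)=\theta$.

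### C. The Hard Tasks

Let $k=\lfloor B^2L/80000\rfloor\ge1$, which is of order $b^2$. Define $u_0$ by $k(u_0+4)^2=B^2L/2$, so that $u_0+4\ge200$. Take orthonormal vectors $e_{l,j}$ for *blocks* $l\in[k]$ and *addresses* $j\in[m]$. Add $\Lambda=\lceil L\Gamma^2B^2/\theta^2\rceil$ further orthogonal copies of $\mathbb R^{d+1}$, and let $z_j^\mu$ denote codeword $j$ in copy $\mu$.

A task is specified by a block $l$, a set $A\subseteq[m]$, a copy $\mu$, and a permutation $\pi$ of $[m]$. It runs as follows.

1. It applies the decoder in copy $\mu$, and reads codeword $z^\mu_{\pi(j)}$ as address $j$.
2. It measures $x_j=(z^\mu_{\pi(j)}+e_{l,j})/\sqrt2$ a total of $L$ times. It succeeds if $j\in A$ and the mean of these $L$ actions is at least $\epsilon+u_0/\sqrt L$.

For a center $g$, put
$$u_{l,j}=\sqrt{L/2}\,\langle g,e_{l,j}\rangle,\qquad f_l(A)=\max_{j\in A}\Phi(u_{l,j}-u_0),\qquad f_l(\emptyset)=0.$$
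Let $F_l(A)$ be the adapted return of $g$, averaged over uniform $\mu$ and $\pi$. We claim that
$$|F_l(A)-f_l(A)|\le2\theta\qquad\text{whenever }\|g\|\le\Gamma B.\tag{9}$$

Suppose first that the component $g^\mu$ of $g$ in copy $\mu$ is zero. Every admissible correction has $\langle\delta,x_j\rangle\le\epsilon$. Given the decoded address $j$, the second phase therefore succeeds with probability at most $\mathbf 1\{j\in A\}\Phi(u_{l,j}-u_0)$. Conversely, for $j\in A$, the correction $\delta=\epsilon x_j$ succeeds with probability at least $(1-\theta)\Phi(u_{l,j}-u_0)$. So the adapted return is within $\theta$ of $f_l(A)$.

For general $g$, deleting $g^\mu$ changes every success probability by at most $\sqrt{L/2}\,\|g^\mu\|$, by Pinsker's inequality. The average of this quantity over $\mu$ is at most $\sqrt{L/(2\Lambda)}\,\|g\|\le\theta$. This proves (9).

Let $\mathcal L_l=\{j:u_{l,j}>u_0-4\}$ be the list of addresses that $g$ prepares in block $l$. Outside this list, $\Phi(u_{l,j}-u_0)\le\theta$. Since $\sum_{l,j}u_{l,j}^2\le L\|g\|^2/2$,
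$$\frac1k\sum_l|\mathcal L_l|\le\Big(\frac{u_0+4}{u_0-4}\Big)^2\frac{\|g\|^2}{B^2}\le1.1\,\frac{\|g\|^2}{B^2}.\tag{10}$$

Now draw $J$ uniformly from $[m]^k$. Under $\mathcal D_J$, the labels $l,\mu,\pi$ are independent and uniform. Given these, each address belongs to $A$ independently, with probability $q_1$ for address $J_l$ and $q_0$ for the others. The values of $q_0$ and $q_1$ are chosen below.

Let $g^J$ be the center with $u_{l,J_l}=u_0+4$ for every $l$ and all other coordinates zero. It has norm $B$, and its adapted return is at least $1-2\theta$ whenever $J_l\in A$.

We will use the list form of Fano's inequality. Any list $\mathcal L$ of at most $n<m$ addresses, computed from the sample and independent randomness, satisfies
$$\Pr(J_l\in\mathcal L)\le\frac{(N/k)\,\mathrm{kl}(q_1,q_0)+\log2}{\log(m/n)},\tag{11}$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. To see this, compare the joint law of $J$ and the sample with the law in which block $l$ uses $q_0$ for all addresses. The relative entropy is $(N/k)\,\mathrm{kl}(q_1,q_0)$, and under the second law the event has probability at most $n/m$. Data processing gives (11).

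### D. Proof of (ii)

Take $q_0=1/2$ and $q_1=(1+\beta)/2$, where
$$\beta=\min\Big\{1,\sqrt{\frac{k\log m}{200N}}\Big\}.$$
Then $\mathrm{kl}(q_1,q_0)\le\beta^2$. Let $\mathbb E_A$ denote the average over a uniform subset of $[m]$. Let $\chi_j(A)$ equal $1$ if $j\in A$ and $-1$ otherwise. For $g\in\mathcal B$, define
$$I_{l,j}=\mathbb E_A[F_l\chi_j],\qquad V^\circ=\frac1k\sum_l\mathbb E_AF_l,\qquad I_J=\frac1k\sum_lI_{l,J_l},\qquad I^*=\frac1k\sum_l\max_jI_{l,j}.$$
Given $l$, the law of $A$ has density $1+\beta\chi_{J_l}$ with respect to the uniform law. Hence $V(g)=V^\circ+\beta I_J$. We bound $\Delta=\max_{\mathcal B}V-V(g)$ from below using two competitors.

The first competitor permutes the coordinates $u_{l,j}$ of $g$ within each block. This preserves the norm. Because $\pi$ is uniform, it also preserves $V^\circ$ and permutes the $I_{l,j}$ in the same way. Moving the largest $I_{l,j}$ to position $J_l$ in every block gives
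$$\Delta\ge\beta(I^*-I_J).\tag{12}$$

The second competitor is $g^J$, whose value is at least $1/2-\theta$. To compare with it, we show that
$$\mathbb E_Af_l\le\max_j\mathbb E_A[f_l\chi_j]+\tfrac38|\mathcal L_l|+\theta.\tag{13}$$
The maximum is nonnegative because $f_l$ is increasing in $A$. If $|\mathcal L_l|\ge2$, then $\mathbb E_Af_l\le1-2^{-|\mathcal L_l|}+\theta\le\frac38|\mathcal L_l|+\theta$. If $|\mathcal L_l|\le1$, choose $j$ maximizing $u_{l,j}$. Then $f_l(A)\le\theta$ when $j\notin A$, so $\mathbb E_A[f_l(1-\chi_j)]\le\theta$. This proves (13).

Equations (9), (10) and (13) give $V^\circ\le I^*+0.4125+5\theta$. Therefore
$$\Delta\ge0.08-I^*-\beta I_J.\tag{14}$$
Adding $\beta$ times (14) to (12) and dividing by $1+\beta\le2$, we obtain
$$\Delta\ge\beta(0.04-I_J).$$

Now let $g$ be the output of a proper rule. The functions $\chi_j$ are orthonormal with mean zero, and $0\le F_l\le1$, so Bessel's inequality gives $\sum_jI_{l,j}^2\le1/4$. Thus every $I_{l,j}$ is at most $1/2$, and at most $2500$ addresses have $I_{l,j}>0.01$. The list of these addresses is determined by $g$. By (8) and (11), it contains $J_l$ with probability at most
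$$\frac{(\log m)/200+\log2}{\log m-\log2500}\le0.01.$$
Hence $\mathbb EI_J\le0.02$, and the average regret is at least $0.02\beta$. By (8), $\beta$ is at least an absolute constant times $\min\{1,\rho_\epsilon\}$. This proves (ii).

### E. Proof of (iii)

Put $n=11\Gamma^2$. If $n>\sqrt m$, then (8) shows that $C_\epsilon/\log(2\Gamma)$ is bounded by an absolute constant, and the claim follows from (i).

Otherwise, $\log m/\log n$ is at least $2$ and at least $c_1C_\epsilon/(4\log(2\Gamma))$. For small enough $c$, the hypothesis on $N$ thus implies
$$N\le\frac{k\log m}{10\log n}.$$
Take $q_1=1$ and $q_0=1/n$. Then $\mathrm{kl}(q_1,q_0)=\log n$ and $V(g^J)\ge1-2\theta$. Let $\mathcal L_l$ be the lists of the output $\tilde g$. By (9) and a union bound,
$$\begin{aligned}V(\tilde g)&\le3\theta+\frac1k\sum_l\Big(\frac{|\mathcal L_l|}n+\mathbf 1\{J_l\in\mathcal L_l\}\Big)\\&\le3\theta+\frac1k\sum_l\Big(\frac{2|\mathcal L_l|}n+\mathbf 1\{J_l\in\mathcal L_l,\ |\mathcal L_l|\le n\}\Big).\end{aligned}$$
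By (10), the terms $2|\mathcal L_l|/n$ average to at most $0.2$. By (11), each indicator in the last line has expectation at most
$$\frac{(\log m)/10+\log2}{(\log m)/2}\le0.21.$$
Hence $\mathbb EV(\tilde g)\le0.42$, and the average regret is at least $1/2$. ∎

## Appendix C: Proof of Theorem 3

Write $V_k=S_{v_k}V$ and $\hat V_k=S_{v_k}\hat V$. The output of Algorithm 1 satisfies $\mathbb EV(\tilde g)=\mathbb EV_{\hat k}(\hat g)$. Since $\rho\le v_K<2\rho$, optimality of $(\hat g,\hat k)$ and (3) give, for every fixed $g\in\mathcal B$,
$$\mathbb E\hat V_{\hat k}(\hat g)\ge\mathbb E\hat V_K(g)=V_K(g)\ge V(g)-\rho.\tag{15}$$
It remains to bound $\mathbb E[(\hat V_{\hat k}-V_{\hat k})(\hat g)]$.

For $1\le k\le K$, define
$$f_{k,\omega}=S_{v_k}M_\omega-M_\omega+v_k/2.$$
By (3), this function takes values in $[0,2]$. The population and sample means of $S_{v_k}f_{k,\omega}$ are
$$D_k=V_{k-1}-V_k+v_k/2,\qquad\hat D_k=\hat V_{k-1}-\hat V_k+v_k/2.$$
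Set $\lambda_k=\rho/v_k\le1$. By (5), the variables
$$X_k=\sup_{g\in\mathcal B}\big(D_k(g)-(1+\lambda_k)\hat D_k(g)\big)_+$$
satisfy $\mathbb EX_k\le4\rho$.

Suppose that $1\le k\le\hat k$. Optimality gives $\hat V_{k-1}(\hat g)\le\hat V_{\hat k}(\hat g)$. Since $v_k\ge v_{\hat k}$, inequality (3) and the semigroup property give $\hat V_k(\hat g)\ge\hat V_{\hat k}(\hat g)-v_k/2$. Together these imply $\hat D_k(\hat g)\le v_k$, and so
$$D_k(\hat g)-\hat D_k(\hat g)\le\lambda_kv_k+X_k=\rho+X_k.$$
Telescoping over the scales,
$$\begin{aligned}(\hat V_{\hat k}-V_{\hat k})(\hat g)&=(\hat V_0-V_0)(\hat g)+\sum_{k=1}^{\hat k}(D_k-\hat D_k)(\hat g)\\&\le\sup_{g\in\mathcal B}(\hat V_0-V_0)(g)+\sum_{k=1}^K(\rho+X_k).\end{aligned}$$
By (6), the right side has expectation at most $3\rho+5K\rho$. Combining this with (15) gives
$$\mathrm{Reg}\le(4+5K)\rho\le5\rho\log_2(2/\rho).\qquad∎$$

## References

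[1] J. Cerviño, J. A. Bazerque, M. Calvo-Fullana, and A. Ribeiro, "Multi-task reinforcement learning in reproducing kernel Hilbert spaces via cross-learning," arXiv:2008.11895, 2020.

[2] J. Cerviño, J. A. Bazerque, M. Calvo-Fullana, and A. Ribeiro, "Multi-task supervised learning via cross-learning," arXiv:2010.12993, 2020.

[3] "Cross-learning from scarce data via multi-task constrained optimization," arXiv:2511.13680, 2025.

[4] G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil, "Learning-to-learn stochastic gradient descent with biased regularization," in *ICML*, 2019.

[5] M. Khodak, M.-F. Balcan, and A. Talwalkar, "Provable guarantees for gradient-based meta-learning," in *ICML*, 2019.

[6] H. Wang, S. Zheng, C. Xiong, and R. Socher, "On the generalization gap in reparameterizable reinforcement learning," in *ICML*, 2019.

[7] A. Tamar, D. Soudry, and E. Zisselman, "Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability," arXiv:2109.11792, 2021.

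[8] Z. Rimon, A. Tamar, and G. Adler, "Meta reinforcement learning with finite training tasks – a density estimation approach," in *NeurIPS*, 2022.

[9] A. Majumdar, A. Farid, and A. Sonar, "PAC-Bayes control: Learning policies that provably generalize to novel environments," arXiv:1806.04225.

[10] A. Farid and A. Majumdar, "Generalization bounds for meta-learning via PAC-Bayes and uniform stability," arXiv:2102.06589, 2021.

[11] O. Montasser, S. Hanneke, and N. Srebro, "VC classes are adversarially robustly learnable, but only improperly," in *COLT*, 2019.

[12] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[13] S. M. Kakade, M. W. Seeger, and D. P. Foster, "Worst-case bounds for Gaussian process models," in *NIPS*, 2005.

[14] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

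[15] J.-Y. Audibert and O. Bousquet, "Combining PAC-Bayesian and generic chaining bounds," *Journal of Machine Learning Research*, vol. 8, 2007.
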